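\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Universal Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

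\begin{document}
\maketitle

\begin{abstract}
The sample mean is \textit{universal} in two ways: it needs no information about the distribution, and none about the direction in which its error will be measured. We determine how much accuracy an $\eps$-differentially private estimator must give up to be equally universal. Over all nondegenerate distributions on $\R^d$ with a finite mean, the optimal ratio between its error and that of the sample mean is asymptotic to $\sqrt{\pi\log\log n/(2\eps)}$ in any fixed norm. If $d\ge2$ and the comparison is made in every direction, the ratio is asymptotic to $\sqrt{\pi\lfloor d^2/4\rfloor\log n/(4\eps)}$. Both ratios are attained under pure differential privacy with no \textit{a priori} bounds, and a negligible $\delta$ improves neither.

The same phenomenon appears in finite samples. With an unknown covariance $I\preceq\Sigma\preceq R^2I$ and no higher moments, Mahalanobis error $\alpha$ takes $\Theta(d^2\log R/(\eps\alpha^2))$ samples once $R$ exceeds a polynomial in $d$. Our main tool is a private enclosing ellipsoid for an arbitrary dataset, which is not too wide in any direction and leaves out an asymptotically optimal number of records.
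\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\cP$ be a distribution over $\R^d$ with a finite mean $\mu$. We assume that $\cP$ is \textit{nondegenerate}, meaning that it is not supported on a hyperplane. Given a sample $D=(X_1,\dots,X_n)\sim\cP^n$, the sample mean and its error in a direction $v$ are
\[
\mu(D)=\frac1n\sum_iX_i,\qquad \err_n(v)=\E\,|\ip{v}{\mu(D)-\mu}|.
\]
Computing $\mu(D)$ requires no knowledge of the location, scale, shape, or tails of $\cP$. Nor does it require knowing how the estimate will be used: whoever later asks for the mean of $\ip vX$ finds the sample mean of that quantity in $\ip{v}{\mu(D)}$.

We ask how closely this can be matched under \textit{differential privacy (DP)}~\cite{DMNS06}. A mechanism $\cM$ is $(\eps,\delta)$-DP if
\[
\Pr[\cM(D)\in\mathcal S]\le e^{\eps}\Pr[\cM(D')\in\mathcal S]+\delta
\]
for all events $\mathcal S$ and all $D,D'$ that differ by the insertion or deletion of one record. It is $\eps$-DP, or pure DP, if $\delta=0$. The nominal sample size $n$ is a public parameter.\footnote{If neighbors are defined by replacing a record, all our lower bounds hold unchanged and our upper bounds hold with $\eps/2$ in place of $\eps$. In that model the ratios below are thus determined up to a factor of $\sqrt2$.}

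Dong and Yi~\cite{DY23} showed that pure DP does not need \textit{a priori} bounds on the mean or the variance. Their universal estimators work on any continuous distribution over $\R$, with guarantees that depend on that distribution. Their analysis of the statistical mean assumes a finite variance, and they leave higher dimensions open. Their work raises a basic question:
\begin{quote}
\textit{By what factor must a private estimator be worse than the sample mean, when the two are compared on each distribution separately?}
\end{quote}
We answer this question in every fixed dimension, including the leading constant. The factor is unbounded. It grows like $\sqrt{\log\log n}$ if the error is measured in one norm, and like $d\sqrt{\log n}$ if $d\ge2$ and the estimate has to serve every direction.

\subsection{Our Results and Comparison to Prior Work}

Like~\cite{DY23}, we first solve an empirical problem and then pass to the statistical setting. Write $\|z\|_A=\sqrt{z^\top A^{-1}z}$, and let $\cE(A)$ be the unit ball of this norm.

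\subsubsection{Empirical Estimators}

The main primitive of~\cite{DY23} is a private interval that covers most of $D$ and is not much longer than the range of $D$. In $\R^d$ we need an ellipsoid that covers most of $D$ and is not too wide \textit{in any direction}. We measure its width against the matrix $M=I+\sum_{x\in D}xx^\top$.

\begin{theorem}[Theorem~\ref{th:ellipsoid}, informal]
\label{th:intro1}
For $\eps\le1$ there is an $\eps$-DP mechanism that, on any finite $D\subset\R^d$, returns with constant probability an ellipsoid $\cE(Q)$ with $Q\preceq O(\eps)M$ and $|D\setminus\cE(Q)|=O((d\log\det M+1)/\eps)$.
\end{theorem}

Dropping $K$ records changes the sum of $D$ by at most $\sqrt K$ in $\|\cdot\|_M$. The number of uncovered records therefore governs the error, and most of our work goes into minimizing it. Let $\rad(D)$ be the largest length of a record, or $1$ if that is larger.

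\begin{theorem}[Theorem~\ref{th:sum}, informal]
\label{th:intro2}
Fix $d\ge2$ and $\eps$. There is an $\eps$-DP mechanism that, on any $D$ with $|D|\le n$ and $\rad(D)\le n$, returns the sum of all but
\[
\frac{\lfloor d^2/4\rfloor}{\eps}\log\rad(D)+o(\log n)
\]
records, plus noise $\xi$ with $\|\xi\|_M\le\log\log\log n$.
\end{theorem}

\subsubsection{Statistical Mean Estimation}

For $p\in[1,2)$, define
\begin{equation}
\label{eq:prices}
\Pi_n=\sqrt{\frac{\pi}{2\eps}\log\log n},\qquad
\Pi_{n,p}=\sqrt{\frac{\pi}{2\eps}\Big\lfloor\frac{d^2}4\Big\rfloor\Big(\frac1p-\frac12\Big)\log n}.
\end{equation}
The following is our main result. The case $p=1$ assumes only that the mean exists.

\begin{theorem}[Theorems~\ref{th:upper} and~\ref{th:lower}, informal]
\label{th:intro3}
Fix $d$ and $\eps$. Each of the following holds for some $\eps$-DP estimator, with probability tending to $1$, for every $p\in[1,2)$ and every nondegenerate $\cP$ with a finite $p$-th moment.
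\begin{itemize}
\item[(a)] For each fixed norm, $\|\tilde\mu-\mu\|\le(1+o(1))\,\Pi_n\,\E\|\mu(D)-\mu\|$.
\item[(b)] If $d\ge2$, then $|\ip v{\tilde\mu-\mu}|\le(1+o(1))\,\Pi_{n,p}\,\err_n(v)$ for all $v$ simultaneously.
\end{itemize}
In neither statement can $1+o(1)$ be replaced by a constant below $1$, even if $p$ is known and only $(\eps,n^{-\omega(1)})$-DP is required.
\end{theorem}

By (a), the mean of one projection $\ip vX$ chosen in advance can be released at a price of order $\sqrt{\log\log n}$. By (b), releasing one vector that serves all projections is exponentially more expensive, already in the plane.

\paragraph{Where $\lfloor d^2/4\rfloor$ comes from.}
Suppose the sample contains $r$ clusters of $k$ large records each. The clusters span a subspace $U$, and the sample mean is far more accurate across $U$ than along it. An estimator that accounts for the clusters must therefore move almost exactly within $U$. Given the other clusters, such a move reveals $d-r$ coordinates of any cluster it uses, each to $\Theta(\log n)$ bits. Privacy forbids this unless $k\gtrsim(d-r)\log n/\eps$. Below that threshold all $rk$ records must be ignored, and $r(d-r)$ has maximum $\lfloor d^2/4\rfloor$. The upper bound shows that no arrangement of records, over any number of scales and subspaces, is worse.

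\paragraph{Prior work.}
Smith~\cite{Smi11} showed that privacy has no asymptotic cost for a broad class of asymptotically normal statistics over a bounded range. Work on instance optimality~\cite{HLY21,DY23,MSU22,DKSS23} compares a private estimator with the best \textit{private} estimator for a neighborhood of the instance. Our benchmark is the non-private sample mean on the same distribution. Part (a) uses a sharpened form of the radius search of~\cite{DY23}, and its lower bound adapts their packing over scales. Part (b) requires the new mechanisms of Theorems~\ref{th:intro1} and~\ref{th:intro2}.

\subsubsection{Distributions with Finite Covariance}

On a fixed distribution with finite covariance a bounded ratio is attainable as $n\to\infty$ (Section~\ref{sec:finite}), so the hard distributions in Theorem~\ref{th:intro3} have infinite variance. For finite variance, the obstruction appears in the minimax rate.

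\begin{theorem}[Theorem~\ref{th:minimax}, informal]
Let $d\ge2$, $\eps\le1$, $R\gtrsim d^3$, and let $\alpha$ be below a small constant. Over all distributions with $|\mu|\le R$ and $I\preceq\Sigma\preceq R^2I$, achieving $\|\tilde\mu-\mu\|_\Sigma\le\alpha$ under $\eps$-DP takes $\Theta(d^2\log R/(\eps\alpha^2))$ samples.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\hline
Covariance & Tails & Privacy & Samples for $\|\tilde\mu-\mu\|_\Sigma\le\alpha$\\
\hline
known & two moments & $\eps$-DP & $\tilde O\big(d/(\eps\alpha^2)+d\log R/\eps\big)$~\cite{KSU20,HKM22}\\
unknown & sub-Gaussian & $(\eps,\delta)$-DP & $\tilde O\big(d/\alpha^2+d/(\eps\alpha)\big)$~\cite{BHS23}\\
unknown & two moments & $\eps$-DP & $\Theta\big(d^2\log R/(\eps\alpha^2)\big)$ (Theorem~\ref{th:minimax})\\
\hline
\end{tabular}
\caption{Private mean estimation in Mahalanobis distance. The second row also hides factors of $\log(1/\delta)$.}
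\label{tab:compare}
\end{table}

Covariance-aware estimators~\cite{BGSUZ21,LKO22,BHS23,KDH23} need a number of samples nearly linear in $d$, but they rely on tail assumptions beyond the second moment. Without such assumptions, pure DP needs $d^2$ (Table~\ref{tab:compare}). Moreover, the logarithm of the condition number multiplies $1/\alpha^2$. For Gaussians, private preconditioning confines it to a term that does not involve $\alpha$~\cite{KLSU19}.

\subsection{Other Related Work}

Lugosi and Mendelson~\cite{LM24} study direction-dependent accuracy without privacy. Gaucher et al.~\cite{GLSUZ26} show that an unknown covariance rules out dimension-free private mean estimation. Depth-based mechanisms~\cite{KSS20} and black-box evaluators with a convex-hull guarantee~\cite{AAS26} offer other affine-invariant routes to upper bounds. The private span problem of~\cite{KMMST25} is an algebraic relative of our ellipsoid problem. We are not aware of earlier matching bounds for the problems above.

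Our mechanisms build on the exponential mechanism~\cite{MT07} and the $K$-norm mechanism~\cite{HT10}. Wishart-type sampling has been used for bounded records under $(\eps,\delta)$-DP~\cite{She19}. Reshaping an ellipsoid in many private steps goes back to~\cite{KLSU19}, and giving each record its own budget goes back to~\cite{ESS15,FZ21}.

\subsection{Open Problems}

Our results concern accuracy, and we do not know whether the ellipsoid mechanisms can be implemented in time polynomial in $d$. The exact constants are proved for fixed $d$ and $\eps$, and the convergence given by our proof is very slow. The exact constant of Theorem~\ref{th:intro3}(b) is also open for replacement neighbors, and when $\delta$ is only inverse polynomial.

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and standard tools. Section~\ref{sec:empirical} constructs the empirical mechanisms. Section~\ref{sec:mean} proves the upper and lower bounds of Theorem~\ref{th:intro3}, and Section~\ref{sec:finite} treats finite covariance.

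\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, $|x|$ is the Euclidean norm, $\B$ is its unit ball, and
\[
g=\lfloor d^2/4\rfloor=\max_r\,r(d-r).
\]
All ellipsoids are centered at the origin. For a finite multiset $D\subset\R^d$, let $\rad(D)=\max\{1,\max_{x\in D}|x|\}$ and $M=I+\sum_{x\in D}xx^\top$. Let $\conv(\pm D)$ be the convex hull of $D\cup(-D)\cup\{0\}$. Both $\B$ and $\conv(\pm D)$ lie in $\cE(M)$. We use $O_P$ and $o_P$ for bounds in probability as $n\to\infty$.

\subsection{Differential Privacy}

We use post-processing and basic composition freely. We also use group privacy: if $D'$ is obtained from $D$ by deleting at most $k$ records, then
\begin{equation}
\label{eq:group}
\Pr[\cM(D)\in\mathcal S]\le e^{k\eps}\big(\Pr[\cM(D')\in\mathcal S]+\delta/\eps\big).
\end{equation}

A randomized step has \textit{price} $c(x)$ if inserting $x$ into any dataset changes the probability of each event by a factor in $[e^{-c(x)},e^{c(x)}]$.

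\begin{lemma}[\cite{MT07,ESS15,FZ21}]
\label{lm:price}
(i) Suppose a step samples proportionally to a weight function, and inserting $x$ multiplies each weight by a factor in $[e^{-c(x)},1]$. Then the step has price $c(x)$.

(ii) Suppose a mechanism runs almost surely finitely many steps, and the outputs so far determine whether it stops, its next step, and the price function of that step. If the prices of every $x$ add up to at most $\eps$ along every sequence of outputs, then the mechanism is $\eps$-DP.
\end{lemma}

\begin{proof}
In (i) the normalizing constant also changes by a factor in $[e^{-c(x)},1]$. For (ii), multiply the likelihood ratios of the steps.
\end{proof}

\subsection{The Truncated Sum}

Given a positive definite $Q$, the mechanism $\mathtt{TruncatedSum}(D,Q,\eps)$ returns $\sum_{x\in D\cap\cE(Q)}x+\xi$, where $\xi$ has density proportional to $e^{-\eps\|\xi\|_Q}$. It is $\eps$-DP~\cite{HT10}. Since $\eps\|\xi\|_Q$ is a Gamma variable with shape $d$,
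\begin{equation}
\label{eq:noise}
\E[\xi\xi^\top]=\frac{d+1}{\eps^2}\,Q.
\end{equation}

\subsection{Inequalities}

\begin{lemma}
\label{lm:ineq}
Let $Y_1,\dots,Y_n$ be independent with mean zero.
\begin{itemize}
\item[(i)] $\E(\sum_iY_i^2)^{1/2}\le3\,\E|\sum_iY_i|$.
\item[(ii)] If $|Y_i|\le t$ for all $i$ and $s^2=\sum_i\E Y_i^2$, then $\E|c+\sum_iY_i|\ge\sqrt{2/\pi}\,s-t$ for every $c\in\R$.
\end{itemize}
\end{lemma}

Part (i) follows from symmetrization and Khintchine's inequality with constant $\sqrt2$~\cite{Sza76}. For (ii), the Wasserstein distance between $\sum_iY_i$ and $\mathcal N(0,s^2)$ is at most $\sum_i\E|Y_i|^3/s^2\le t$~\cite{Gol10}, and shifting a centered Gaussian can only increase its expected absolute value.

The $r$-dimensional subspaces of $\R^d$ form a compact manifold of dimension $r(d-r)$. It carries a rotation-invariant probability measure $\mathrm dV$ and the metric
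\[
\gap(U,V)=\|P_U-P_V\|_{\mathrm{op}}=\max_{u\in U\cap\B}\dist(u,V),
\]
where $P_U$ is the orthogonal projection onto $U$. For a fixed subspace $L$ of dimension $k\le r$, the set $\{V:V\supseteq L\}$ is a compact submanifold of codimension $k(d-r)$. The usual volume estimates for balls and tubes give the following.

\begin{lemma}
\label{lm:grass}
For $t\le1$, a ball of radius $t$ has measure $\Omega_d(t^{r(d-r)})$. For all $t>0$, the set of $V$ with $\max_{u\in L\cap\B}\dist(u,V)\le t$ has measure $O_d(t^{k(d-r)})$.
\end{lemma}

\section{Problems in the Empirical Setting}
\label{sec:empirical}

We construct three ways of enclosing a dataset. The first finds a ball. The second finds an ellipsoid of the right shape, but leaves out a constant factor too many records. The third recovers as many of those records as privacy allows.

\subsection{Estimate Radius}

We use a continuous version of the sparse vector search in~\cite{DY23}. Its threshold is heavy-tailed, in the spirit of~\cite{CLNSS23}, so that almost no budget is spent on it. Given $\eta\in(0,1)$, let
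\[
N(t)=|D\setminus e^t\B|,\qquad A(t)=\int_0^te^{-\eps N(s)/(1+\eta)}\,\mathrm ds.
\]
The mechanism $\mathtt{Radius}(D,\eps,\eta)$ draws $\Xi>0$ with $\Pr[\Xi>u]=(1+u)^{-\eta}$ and returns $T=A^{-1}(\Xi)$.

\begin{lemma}
\label{lm:radius}
$\mathtt{Radius}$ is $\eps$-DP. Its output satisfies
\[
T\le\log\rad(D)+\Xi,\qquad N(T)\le\frac{1+\eta}{\eps}\log\Big(1+\frac{\log\rad(D)}{\Xi}\Big).
\]
\end{lemma}

\begin{proof}
The density of $T$ is $\eta A'(t)(1+A(t))^{-1-\eta}$. Inserting a record multiplies each of $A'(t)$ and $1+A(t)$ by a factor in $[e^{-\eps/(1+\eta)},1]$, which proves privacy. The first bound holds because $A'=1$ beyond $\log\rad(D)$. Since $N$ is nonincreasing, $\Xi=A(T)\le Te^{-\eps N(T)/(1+\eta)}$, and the second bound follows from the first.
\end{proof}

\subsection{Estimate an Enclosing Ellipsoid}

Ellipsoids are not totally ordered, so they cannot be searched in the same way. Algorithm~\ref{alg:ellipsoid} samples one instead. Its weights are chosen so that the output is exactly an inverse Wishart matrix built from a hidden subsample of $D$.

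\begin{algorithm}[ht]
\caption{$\mathtt{Ellipsoid}$.}
\label{alg:ellipsoid}
\KwIn{$D$, $\eps$}
$q\gets1-e^{-\eps}$; $\nu\gets2d+1$\;
Let $\mathcal G$ be the law of a $\nu\times d$ matrix with independent $\mathcal N(0,1/q)$ entries\;
Draw $Z$ with density, relative to $\mathcal G$, proportional to $F(Z)=\prod_{x\in D}\big(1-q+qe^{-|Zx|^2/2}\big)$\;
\Return $Q=4(Z^\top Z)^{-1}$\;
\end{algorithm}

Each factor of $F$ lies in $[e^{-\eps},1]$, so $\mathtt{Ellipsoid}$ is $\eps$-DP by Lemma~\ref{lm:price}.

\begin{theorem}
\label{th:ellipsoid}
For any finite $D\subset\R^d$, $\mathtt{Ellipsoid}$ returns $Q$ with $\E Q\preceq(4q/d)M$. For any $\beta\in(0,1)$, each of the following holds with probability at least $1-\beta$:
\[
Q\preceq\frac{4q}\beta M,\qquad\qquad |D\setminus\cE(Q)|\le\frac{(2d+1)\log\det M+2\log(1/\beta)}q.
\]
\end{theorem}

\begin{proof}
Expanding the product gives
\[
F(Z)=\sum_{S\subseteq D}q^{|S|}(1-q)^{|D|-|S|}\exp\Big(-\frac12\sum_{x\in S}|Zx|^2\Big).
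\]
The terms of this sum define a joint law of $(S,Z)$. Given $Z$, each record lies in $S$ with probability at most $q$. Hence $M_S=qI+\sum_{x\in S}xx^\top$ satisfies $\E M_S\preceq qM$. Given $S$, the rows of $Z$ are independent $\mathcal N(0,M_S^{-1})$ vectors. The formula for the mean of an inverse Wishart matrix gives
\[
\E[(Z^\top Z)^{-1}\mid S]=\frac{M_S}{\nu-d-1}=\frac{M_S}d.
\]
This proves the bound on $\E Q$. Since $Q\preceq\tr(M^{-1}Q)M$, Markov's inequality gives the first probability bound.

For the second, let $S_0$ contain each record independently with probability $q$. A Gaussian integral and the convexity of $\det(\cdot)^{-\nu/2}$ give
\[
\int F\,\mathrm d\mathcal G=\E\det(M_{S_0}/q)^{-\nu/2}\ge(\det M)^{-\nu/2}.
\]
A record outside $\cE(Q)$ has $|Zx|>2$, so its factor in $F$ is at most $1-q/2\le e^{-q/2}$. Thus $\Pr[|D\setminus\cE(Q)|\ge k]\le e^{-qk/2}(\det M)^{\nu/2}$.
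\end{proof}

\begin{corollary}
\label{cor:sum}
For $\eps\le1$ there is an $\eps$-DP mechanism that, on any $D$, returns $\tilde s=\sum_{x\in D\setminus D_0}x+\xi$ for a random $D_0\subseteq D$, where
\[
\E|D_0|=O\Big(\frac{d\log\det M+1}\eps\Big),\qquad \E[\xi\xi^\top]\preceq\frac{16}\eps M.
\]
In particular, $\E\|\tilde s-\sum_{x\in D}x\|_M^2=O(d(1+\log\det M)/\eps)$.
\end{corollary}

\begin{proof}
Run $\mathtt{Ellipsoid}$ and $\mathtt{TruncatedSum}$ with budget $\eps/2$ each, and use~\eqref{eq:noise}. For the last claim, the Cauchy--Schwarz inequality gives $\ip v{\sum_{x\in D_0}x}^2\le|D_0|\,v^\top Mv$ for every $v$.
\end{proof}

\subsection{Shrink an Ellipsoid at the Optimal Price}
\label{sec:shrink}

\begin{theorem}
\label{th:shrink}
Fix $d\ge2$, $\eps>0$, $\eta\in(0,1)$ and $B\ge1$. There is a constant $C$ such that, for all sufficiently large $\Lambda$, some $\eps$-DP mechanism has the following property. Given $D\subset e^\Lambda\B$ with $|D|\le B\Lambda$, with probability at least $1-\eta$ it returns an ellipsoid $\cE$ such that
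\[
\cE\subseteq C\,\conv(\pm D)+\B,\qquad\qquad|D\setminus e^{\eta\Lambda}\cE|\le(g/\eps+\eta)\Lambda.
\]
\end{theorem}

The mechanism starts from $e^\Lambda\B$ and works in rounds. A round finds a subspace that nearly contains the directions of most uncovered records, and contracts the ellipsoid by a large factor $\rho$ across that subspace. We will locate a subspace of dimension $r$ to precision $1/\rho$ at a price of about $r(d-r)\log\rho$, \textit{summed over all records}. A total contraction of $e^\Lambda$ then costs about $g\Lambda$, which exhausts the budgets of at most about $g\Lambda/\eps$ records.

\paragraph{Templates.}
Put $K=B\Lambda$. Let $\theta\le1/(64d)$ be a small constant, to be chosen in terms of $d,\eps,\eta,B$, and let $\gamma_r=\theta^{3r+1}$. We choose constants $\rho_0<\rho_1<\dots<\rho_d$ in this order and write $\ell_r=\log\rho_r$. None of them depends on $\Lambda$.

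Suppose $r\ge1$ and $\rho_{r-1}$ has been chosen. Let $\tau_r=\frac12(\sqrt d\rho_{r-1})^{-d}$, and partition the unit sphere into finitely many cells, say $N_r$, each of diameter at most $\tau_r/\sqrt d$. A \textit{template of rank $r$} consists of
\begin{itemize}
\item cells $C_1,\dots,C_r$ such that every matrix $(y_1,\dots,y_r)$ with $y_j\in C_j$ has smallest singular value at least $\tau_r$; and
\item masses $m_1,\dots,m_r\in[\gamma_r/(2N_r),1]$, each an integer power of $1+\theta^2$.
\end{itemize}
There is one template of rank $0$, which has no cells.

Let $Y$ be a multiset of unit vectors, and let $Y_j=Y\cap C_j$. For a subspace $U$ of dimension $r$, let $f_U(\cdot)$ count the points at distance more than $1/\rho_r$ from $U$. The \textit{misfit} of a template is
\[
\phi(Y)=\min_{\dim U=r}\max\left\{\frac{f_U(Y)}{\gamma_rK},\ \max_j\frac{f_U(Y_j)}{2\theta^2m_jK},\ \max_j\frac{\big||Y_j|-m_jK\big|}{\theta^2m_jK}\right\}.
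\]

Below, $c_r\ge1$ is a constant determined by $d,\theta,\rho_0,\dots,\rho_{r-1}$, taken large enough for each of the finitely many estimates in which it appears. It does \textit{not} depend on $\rho_r$. In particular, there are at most $c_r$ templates of rank $r$, their masses satisfy $2d/m_j\le c_r$, and inserting a point changes their misfit by at most $c_r/K$. We then choose $\rho_r$ so large that
\begin{equation}
\label{eq:rho}
2c_r\le\rho_r^\theta\quad\text{and}\quad c_r^2\big(\ell_r^{-1/2}+\beta_r\big)\le\theta,
\qquad\text{where }\beta_r=e^{-\sqrt{\ell_r}/(2c_r)}+c_r\rho_r^{-\theta/8}.
\end{equation}

\begin{lemma}
\label{lm:exists}
If $|Y|\le K$, then some template has $\phi(Y)\le1$.
\end{lemma}

\begin{proof}
Let $r$ be the least dimension in which some subspace $U$ has $f_U(Y)\le\gamma_rK$. The dimension $r=d$ qualifies. If $r=0$ we are done, so assume $r\ge1$.

Call a cell \textit{usable} if it contains at least $\gamma_rK/N_r$ points and at most a $\theta^2$ fraction of them are counted by $f_U$. The remaining cells contain at most $\gamma_rK+\gamma_rK/\theta^2\le\gamma_{r-1}K$ points in total. By the minimality of $r$, every subspace of dimension less than $r$ is at distance more than $1/\rho_{r-1}$ from some point of $Y$ in a usable cell.

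We can therefore pick $y_1,\dots,y_r$ in usable cells, each at distance more than $1/\rho_{r-1}$ from the span of the earlier ones. The singular values of $(y_1,\dots,y_r)$ are at most $\sqrt d$ and have product at least $\rho_{r-1}^{-r}$. Hence the smallest is at least $2\tau_r$. Moving the $y_j$ within their cells changes it by at most $\tau_r$. Take these cells, and obtain $m_j$ by rounding $|Y_j|/K$ down to a power of $1+\theta^2$. The result is a template, and $U$ shows that its misfit is at most $1$.
\end{proof}

\paragraph{Locating the subspace.}
Given a template of rank $r$, we draw an $r$-dimensional subspace $V$ with density proportional to
\begin{equation}
\label{eq:subspace}
\rho_r^{-(1+\theta)(d-r)s(V)},\qquad\text{where } s(V)=\sum_{j=1}^r\frac{|\{y\in Y_j:\dist(y,V)>2/\rho_r\}|}{m_jK}.
\end{equation}
By Lemma~\ref{lm:price}(i), this step has price $(1+\theta)(d-r)\ell_r/(m_jK)\le c_r\ell_r/K$ for a point of $C_j$. It has price $0$ for all other points.

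\begin{lemma}
\label{lm:subspace}
If $\phi(Y)\le2$, then the following hold with probability at least $1-c_r\rho_r^{-\theta/8}$.
\begin{itemize}
\item[(G1)] All but $2\theta K$ points of $Y$ are within distance $c_r/\rho_r$ of $V$.
\item[(G2)] $V\cap\B\subseteq c_r\,\conv(\pm Y)+(c_r/\rho_r)\B$.
\item[(G3)] The prices of this step, summed over $Y$, are at most $(1+2\theta)g\ell_r$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\rho=\rho_r$, and let $U$ attain the minimum in $\phi(Y)$. For $r=0$ we have $|Y|\le2\theta K$ and all three claims are trivial, so assume $r\ge1$. Since $|Y_j|\le(1+2\theta^2)m_jK$, the prices add up to at most $(1+\theta)(1+2\theta^2)r(d-r)\ell_r$. This gives (G3).

Define $\bar s$ like $s$, but with denominators $|Y_j|$. We claim that $\bar s(V)<1/2$ with the stated probability. This is clear for $r=d$, so let $r<d$.

Fix $y_j\in Y_j$ for each $j$, and let $J\subseteq\{1,\dots,r\}$. Suppose $\dist(y_j,V)\le2/\rho$ for all $j\in J$. Then every unit vector in the span of these $y_j$ is within $2\sqrt d/(\tau_r\rho)$ of $V$. By Lemma~\ref{lm:grass}, the set of such $V$ has measure $O(\rho^{-|J|(d-r)})$. Here and in the rest of this proof, hidden constants depend only on $d$ and $\tau_r$. Summing over $J$,
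\[
\int\rho^{-(d-r)\,|\{j\,:\,\dist(y_j,V)>2/\rho\}|}\,\mathrm dV=O(\rho^{-r(d-r)}).
\]
Now average over $(y_1,\dots,y_r)\in Y_1\times\dots\times Y_r$. Jensen's inequality gives
\[
\int\rho^{-(d-r)\bar s(V)}\,\mathrm dV=O(\rho^{-r(d-r)}).
\]
If $\bar s(V)\ge1/2$, then $(1+\theta)s(V)\ge(1+\theta)(1-2\theta^2)\bar s(V)\ge\bar s(V)+\theta/4$. These subspaces therefore have total weight $O(\rho^{-(d-r)(r+\theta/4)})$ in~\eqref{eq:subspace}.

On the other hand, $\gap(U,V)\le1/\rho$ implies $s(V)\le4r\theta^2$. By Lemma~\ref{lm:grass}, the total weight of all subspaces is $\Omega(\rho^{-(d-r)(r+8r\theta^2)})$. Since $8r\theta^2\le\theta/8$, the claim follows.

Finally, suppose $\bar s(V)<1/2$. Since also $f_U(Y_j)<|Y_j|/2$, each $Y_j$ contains a point $y_j$ within $1/\rho$ of $U$ and within $2/\rho$ of $V$. Let $L$ be the span of these $r$ points. Every vector in $L\cap\B$ has the form $\sum_ja_jy_j$ with $\sum_j|a_j|\le\sqrt d/\tau_r$. Thus $\gap(L,U)$ and $\gap(L,V)$ are both $O(1/\rho)$. Projecting $V\cap\B$ onto $L$ gives (G2). Also $\gap(U,V)=O(1/\rho)$ and $f_U(Y)\le2\gamma_rK\le2\theta K$, which gives (G1).
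\end{proof}

\paragraph{The mechanism.}
It remains to find a template that fits. Testing all templates in every round would be too expensive, because a test at a high rank can cost more than an entire step at a low rank. Algorithm~\ref{alg:shrink} therefore tests a single random template. Each template of rank $r$ is drawn with probability $\kappa/\ell_r$, where $\kappa$ is the normalizing constant.

\begin{algorithm}[ht]
\caption{$\mathtt{Shrink}$.}
\label{alg:shrink}
\KwIn{$D$, $\eps$, $\eta$, $B$, $\Lambda$}
$\cE\gets e^\Lambda\B$; $\mathit{clock}\gets0$\;
\While{$\mathit{clock}<(1+3\sqrt\theta)\Lambda$}{
  Use linear coordinates in which $\cE=\B$\;
  $Y\gets\{x/|x|:x\in D\text{ is active and }x\notin\cE\}$\;
  Draw a template, and let $r$ be its rank\;
  \If{$\phi(Y)+\mathrm{Lap}(c_r/\sqrt{\ell_r})\le3/2$}{
    Draw $V$ according to~\eqref{eq:subspace}\;
    $\cE\gets\{z:|P_Vz|^2+\rho_r^2|z-P_Vz|^2\le1\}$\;
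    $\mathit{clock}\gets\mathit{clock}+\ell_r$\;
  }
}
\Return $\cE$ in the original coordinates\;
\end{algorithm}

The test has price $\sqrt{\ell_r}/K$ for each record that contributes to $Y$. A whole round thus costs any record at most $\eps_*=\max_r(\sqrt{\ell_r}+c_r\ell_r)/K$, which tends to $0$ as $\Lambda\to\infty$. A record is \textit{active} as long as its accumulated price is at most $\eps-\eps_*$. Afterwards it is \textit{retired} and pays nothing more.

\begin{proof}[Proof of Theorem~\ref{th:shrink}]
Whether a record is active, and what it pays, depend only on its own value and on earlier outputs. No record pays more than $\eps$ in total. On any fixed input the misfits are bounded, so the loop ends almost surely. By Lemma~\ref{lm:price}(ii), $\mathtt{Shrink}$ is $\eps$-DP on all inputs.

Now let $D\subset e^\Lambda\B$ and $|D|\le K$. Take $\Lambda$ so large that $\ell_d\le\sqrt\theta\Lambda$ and $\eps_*\le\theta\eps$. The final clock is then at most $(1+4\sqrt\theta)\Lambda\le2\Lambda$.

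Call a round \textit{good} if its test passes and (G1)--(G3) hold. Call it \textit{bad} if its test passes and one of them fails. A template with $\phi(Y)>2$ passes with probability at most $e^{-\sqrt{\ell_r}/(2c_r)}$. By Lemma~\ref{lm:subspace}, a round is therefore bad with probability at most $\beta_r$, given the past and the template.

Define the \textit{waste} of a round as $\sqrt{\ell_r}$, plus $c_r\ell_r$ if the round is bad. Given the past, its expectation is at most
\[
\sum_{r=0}^dc_r\cdot\frac\kappa{\ell_r}\big(\sqrt{\ell_r}+c_r\ell_r\beta_r\big)\le(d+1)\kappa\theta
\]
by~\eqref{eq:rho}. Given the past, the clock advances by at least $\kappa/2$ in expectation, because the template from Lemma~\ref{lm:exists} passes with probability at least $1/2$. Summing over rounds, the expected total waste is at most $2(d+1)\theta\cdot2\Lambda$. So with probability at least $1-4(d+1)\sqrt\theta$, the total waste is at most $\sqrt\theta\Lambda$. We assume this from now on. In particular, bad rounds advance the clock by at most $\sqrt\theta\Lambda$ in total.

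\textit{Size of the ellipsoid.} The ellipsoid never grows. The points of $Y$ lie in $\conv(\pm D)$, since they come from records outside $\cE$. By (G2) and~\eqref{eq:rho}, a good round replaces $\cE$ by a subset of
\[
(V\cap\cE)+\rho_r^{-1}\cE\subseteq c_r\,\conv(\pm D)+\rho_r^{-(1-\theta)}\cE,
\]
where $\rho_r^{-(1-\theta)}\le1/2$. Good rounds advance the clock by at least $(1+2\sqrt\theta)\Lambda\ge\Lambda/(1-\theta)$. Iterating, the final ellipsoid lies in $2(\max_rc_r)\,\conv(\pm D)+\B$.

\textit{Retired records.} The waste covers the prices of all tests and of all bad rounds. By (G3), all records together pay at most $(1+2\theta)(1+4\sqrt\theta)g\Lambda+\sqrt\theta\Lambda$. Each retired record has paid more than $(1-\theta)\eps$. For small $\theta$, at most $(g/\eps+\eta/2)\Lambda$ records retire.

\textit{Records that stay active.} For such a record $x$, let $h(x)$ be the least $t\ge0$ with $x\in e^t\cE$. Initially $h(x)=0$. A round that passes its test raises $h(x)$ by at most $\ell_r$. In particular, the round in which $h(x)$ first becomes positive contributes at most $\ell_d$. From then on $x$ always contributes to $Y$.

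By (G1), a good round raises $h$ by at most $\log\sqrt{1+c_r^2}\le\theta\ell_r$ for all but $2\theta K$ of the records contributing to $Y$. Its total contribution from those records is thus at most $3\theta K\ell_r$. At the end,
\[
\sum_{x\text{ active}}h(x)\le K\ell_d+3\theta K\cdot2\Lambda+K\sqrt\theta\Lambda\le8\sqrt\theta K\Lambda.
\]
So at most $8\sqrt\theta B\Lambda/\eta$ active records lie outside $e^{\eta\Lambda}\cE$. For small $\theta$ this is at most $\eta\Lambda/2$, and the failure probability is at most $\eta$.
\end{proof}

\subsection{Sum Estimation}

Let $\omega_n=\log\log\log n$.

\begin{theorem}
\label{th:sum}
Fix $d$ and $\eps$. There are a sequence $\eta_n\to0$ and $\eps$-DP mechanisms $\mathtt{BallSum}$ and (for $d\ge2$) $\mathtt{EllipsoidSum}$ with the following property. On any $D$ with $|D|\le n$ and $\rad(D)\le n$, they return $\sum_{x\in D\setminus D_0}x+\xi$, where with probability at least $1-\eta_n$:
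\begin{itemize}
\item[(a)] for $\mathtt{BallSum}$, $\eps|D_0|\le(1+\eta_n)\log\log n$ and $|\xi|\le\omega_n\,\rad(D)$;
\item[(b)] for $\mathtt{EllipsoidSum}$, $\eps|D_0|\le g\log\rad(D)+\eta_n\log n$ and $\|\xi\|_M\le\omega_n$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a small $\eta>0$. We prove the claims with $O(\eta)$ in place of $\eta_n$, for all $n\ge n_0(\eta,d,\eps)$. Since $n_0$ does not depend on $D$, the theorem follows by letting $\eta$ decrease slowly with $n$. Here $O(\cdot)$ may depend on $d$ and $\eps$, while $O_\eta(\cdot)$ may also depend on $\eta$. Each estimate below fails with probability $O(\eta)$.

(a) Let $T=\mathtt{Radius}(D,(1-\eta)\eps,\eta)$, and return $\mathtt{TruncatedSum}(D,e^{2T}I,\eta\eps)$. Both $\Xi$ and $1/\Xi$ are $O_\eta(1)$. By Lemma~\ref{lm:radius} and~\eqref{eq:noise}, $\eps|D_0|\le(1+O(\eta))\log\log n+O_\eta(1)$ and $|\xi|=O_\eta(\rad(D))$.

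(b) We run five steps. Step 3 has budget $(1-4\eta)\eps$, and each of the others has budget $\eta\eps$.
\begin{enumerate}
\item Run $\mathtt{Radius}$ and put $\Lambda=\max\{T,\eta\log n\}$. Then $\Lambda\le\log\rad(D)+\eta\log n\le2\log n$, and only $O_\eta(\log\log n)$ records lie outside $e^\Lambda\B$.

\item Run $\mathtt{Ellipsoid}$ on $D$ to get $Q_1\preceq O_\eta(1)M$. Since $\log\det M\le d\log(1+n^3)$, the multiset $D'=(D\cap e^\Lambda\B)\setminus\cE(Q_1)$ has at most $B\Lambda$ records, for a constant $B=B(\eta,d,\eps)$.

\item Run $\mathtt{Shrink}$ on $D'$, with $\eta^2$ in place of $\eta$, to get $\cE(Q_2)$. By Theorem~\ref{th:shrink}, $Q_2\preceq O_\eta(1)M$. Moreover, $D''=D'\cap e^{\eta^2\Lambda}\cE(Q_2)$ misses at most $(g/\eps+O(\eta))\Lambda$ records of $D'$.

\item Run $\mathtt{Ellipsoid}$ on $D''$ in coordinates where $\cE(Q_2)=\B$, and let $Q_3$ be the result in the original coordinates. The log-determinant in this call is at most $d\log(1+B\Lambda e^{2\eta^2\Lambda})=O(\eta^2\Lambda)$, and $q=\Omega(\eta)$. So $|D''\setminus\cE(Q_3)|=O(\eta\Lambda)$, and
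\[
Q_3\preceq O_\eta(1)\Big(Q_2+\sum_{x\in D''}xx^\top\Big)\preceq O_\eta(1)M.
\]

\item Return $\mathtt{TruncatedSum}(D,Q_1+Q_3,\eta\eps)$.
\end{enumerate}
Each step reads the records in a region determined by earlier outputs, so basic composition gives privacy. The ellipsoid $\cE(Q_1+Q_3)$ contains $\cE(Q_1)$ and $\cE(Q_3)$. Hence $D_0$ consists only of records lost in Steps 1, 3 and 4, and $\eps|D_0|\le g\log\rad(D)+O(\eta\log n)$. Finally, \eqref{eq:noise} gives $\|\xi\|_M=O_\eta(1)$.
\end{proof}

\section{Statistical Mean Estimation}
\label{sec:mean}

Throughout this section, $d$ and $\eps$ are fixed and $n\to\infty$.

\subsection{The Effect of Dropping Records}

We first compare the largest records with the error of the sample mean. Fix a nondegenerate $\cP$ with a finite mean. Put
\[
Y_i(v)=\ip v{X_i-\mu},\qquad b(v)=\E\Big|\sum_iY_i(v)\Big|=n\,\err_n(v).
\]
Let $\mathrm{top}_K(v)$ be the sum of the $K$ largest values among the $|Y_i(v)|$.

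\begin{lemma}
\label{lm:top}
The following hold uniformly over $v\ne0$.
\begin{itemize}
\item[(i)] $b(v)\ge c_\cP\sqrt n\,|v|$ for a constant $c_\cP>0$.
\item[(ii)] Both $|\sum_iY_i(v)|$ and $(\sum_iY_i(v)^2)^{1/2}$ are at most $O_P(1)\,b(v)$.
\item[(iii)] If $K\to\infty$ and $K\le n$, then $\mathrm{top}_K(v)\le(1+o_P(1))\sqrt{\pi K/2}\;b(v)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:ineq}(i) and the Cauchy--Schwarz inequality, $3b(v)\ge\sqrt n\,\E|Y_1(v)|$. Nondegeneracy and compactness of the sphere give (i).

Thus $b$ is a norm, and its unit sphere has an $\eta$-net of size at most $(3/\eta)^d$. The quantities in (ii) and (iii) are seminorms in $v$. Their maxima over the sphere exceed their maxima over the net by a factor of at most $1/(1-\eta)$. It therefore suffices to treat one deterministic $v$ with $b(v)=1$, with estimates that do not depend on $v$. Part (ii) now follows from Markov's inequality and Lemma~\ref{lm:ineq}(i).

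For (iii), let $S=(\sum_jY_j^2)^{1/2}$, and let $S_i$ be the same quantity without $Y_i$. Then $S\ge\sum_iY_i^2/(|Y_i|+S_i)$ and $\E S_i\le\E S\le3$. By independence and Jensen's inequality,
\[
n\,\E\frac{Y_1^2}{|Y_1|+3}\le3.
\]
With $t=K^{-1/4}$, this yields
\begin{equation}
\label{eq:tails}
s^2:=n\,\E\big[Y_1^2\,\mathbb I(|Y_1|\le t)\big]\le12,\qquad n\,\E\big[|Y_1|\,\mathbb I(|Y_1|>t)\big]\le12/t.
\end{equation}
In particular, $\Pr[|Y_1|>t]\le12/\sqrt n$. Since $\E Y_1=0$, we also have $n(\E[Y_1\mathbb I(|Y_1|\le t)])^2\le144/\sqrt n$. So the variance $\varsigma^2$ of $Y_1$ conditioned on $|Y_1|\le t$ satisfies $n\varsigma^2=s^2+o(1)$.

Condition on the set of indices with $|Y_i|>t$ and on their values. Let $N$ be the number of remaining indices. Applying Lemma~\ref{lm:ineq}(ii) to the remaining variables, after centering them, gives
\[
1=\E\Big|\sum_iY_i\Big|\ge\sqrt{2/\pi}\;\varsigma\,\E\sqrt N-2t=\sqrt{2/\pi}\,s-o(1).
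\]
The variable $\sum_iY_i^2\mathbb I(|Y_i|\le t)$ has mean $s^2$ and variance at most $12t^2$. It is therefore at most $\pi/2+o_P(1)$. Using~\eqref{eq:tails} once more,
\[
\mathrm{top}_K(v)\le\Big(K\sum_iY_i^2\,\mathbb I(|Y_i|\le t)\Big)^{1/2}+\sum_i|Y_i|\,\mathbb I(|Y_i|>t)\le(1+o_P(1))\sqrt{\pi K/2}+O_P(K^{1/4}).\qedhere
\]
\end{proof}

\subsection{General Algorithm and Error Analysis}

Our estimators apply a mechanism of Theorem~\ref{th:sum} to the records $X_i/\sqrt n$ and divide the result by $\sqrt n$. They use no information about $\cP$, $p$, or the norm. Recall the ratios $\Pi_n$ and $\Pi_{n,p}$ from~\eqref{eq:prices}.

\begin{theorem}
\label{th:upper}
Let $p\in[1,2)$, and let $\cP$ be nondegenerate with $\E|X|^p<\infty$.
\begin{itemize}
\item[(a)] With $\mathtt{BallSum}$, for each fixed norm, $\|\tilde\mu-\mu\|\le(1+o_P(1))\,\Pi_n\,\E\|\mu(D)-\mu\|$.
\item[(b)] With $\mathtt{EllipsoidSum}$ and $d\ge2$,
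\[
\sup_{v\ne0}\frac{|\ip v{\tilde\mu-\mu}|}{\err_n(v)}\le(1+o_P(1))\,\Pi_{n,p}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In this proof $\rad$ and $M$ refer to the rescaled records. Since $\max_i|X_i|=o_P(n^{1/p})$, we have $\rad\le n^{1/p-1/2}$ with probability tending to $1$. By Theorem~\ref{th:sum}, with probability tending to $1$ at most $K$ records are dropped. Here $K=O(\log n)$ is deterministic, and $\sqrt{\pi K/2}$ is asymptotic to $\Pi_n$ in (a) and to $\Pi_{n,p}$ in (b). For every $v$,
\[
n|\ip v{\tilde\mu-\mu}|\le\mathrm{top}_K(v)+\Big|\sum_iY_i(v)\Big|+K|\ip v\mu|+\sqrt n\,|\ip v\xi|.
\]
By Lemma~\ref{lm:top}, the first three terms add up to at most $(1+o_P(1))\sqrt{\pi K/2}\,b(v)$, uniformly in $v$. The same lemma gives, again uniformly,
\begin{equation}
\label{eq:Mb}
n\,v^\top Mv=n|v|^2+\sum_i\ip v{X_i}^2\le O_P(1)\,b(v)^2.
\end{equation}
In (b), $|\ip v\xi|\le\omega_n\sqrt{v^\top Mv}$. The last term is thus at most $O_P(\omega_n)b(v)$, which is negligible because $\omega_n=o(\sqrt K)$.

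In (a), take the maximum over the unit ball of the dual norm. The maximum $b^*$ of $b$ on this ball is at most $n\,\E\|\mu(D)-\mu\|$. Since $\rad\le\sqrt{\tr M}$, inequality~\eqref{eq:Mb} and the equivalence of norms on $\R^d$ give $\sqrt n\|\xi\|=O_P(\omega_nb^*)$. This is again negligible.
\end{proof}

\subsection{Lower Bounds}

For $d\ge2$, put $r=\lfloor d/2\rfloor$ and $m=d-r$, so that $rm=g$. Write vectors as $y=(y',y'')\in\R^r\times\R^m$, and let $\mathbf e_j$ denote standard basis vectors.

Let $W=(w_1,\dots,w_r)$ be an $m\times r$ matrix, let $a>0$, and let $0<k\le n/r$. The associated \textit{spike} $H$ equals $a(\mathbf e_j,w_j)$ with probability $k/n$ for each $j$, and equals $0$ otherwise. We draw $D$ as $n$ independent copies of $G+H$, where $G$ has mean $\mu_G$ and is independent of $H$ and $W$. Define the cone
\[
\mathcal C(W,\Delta)=\{y:\ y'\ne0,\ |y''-Wy'|\le\Delta|y'|_\infty\}.
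\]
The next lemma says that a private estimator cannot move along the span of the spikes.

\begin{lemma}
\label{lm:cone}
Let $w_1,\dots,w_r$ be independent and uniform in fixed balls of radius $\zeta$. For any $(\eps,\delta)$-DP mechanism $\cM$ and any $k'>0$,
\[
\Pr[\cM(D)-\mu_G\in\mathcal C(W,\Delta)]\le r\Pr[\mathrm{Bin}(n,k/n)>k']+re^{\eps k'}\big((\Delta/\zeta)^m+\delta/\eps\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal C_j$ be the part of the cone where $|y'_j|=|y'|_\infty$. Obtain $D_{-j}$ from $D$ by deleting the records that received spike $j$.\footnote{For replacement neighbors, set these records to $0$ instead.} The dataset $D_{-j}$ and the other columns of $W$ are jointly independent of $w_j$. Given those columns and $y=\cM(D_{-j})-\mu_G$, the event $y\in\mathcal C_j$ forces $w_j$ into the ball of radius $\Delta$ around
\[
\frac1{y'_j}\Big(y''-\sum_{l\ne j}y'_lw_l\Big).
\]
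Its probability is therefore at most $(\Delta/\zeta)^m$. For each fixed $W$ and each sample from which at most $k'$ records were deleted, apply~\eqref{eq:group} to pass from $D_{-j}$ to $D$. Then average, and sum over $j$.
\end{proof}

We now place spikes at a rapidly growing sequence of scales. This produces a single distribution, and finitely many fixed directions, on which a given estimator fails infinitely often.

\begin{theorem}
\label{th:lower}
Fix $p\in[1,2)$ and $\eta\in(0,1)$. For each $n$, let $\tilde\mu$ be an $(\eps,\delta_n)$-DP estimator, where $\delta_n=n^{-\omega(1)}$. For each statement below there is a distribution with a density and a finite $p$-th moment on which it holds, with probability tending to $1$ along a sequence of sample sizes.
\begin{itemize}
\item[(a)] For a given norm, $\|\tilde\mu-\mu\|>(1-\eta)\,\Pi_n\,\E\|\mu(D)-\mu\|$.
\item[(b)] If $d\ge2$, then $\max_l|\ip{v_l}{\tilde\mu-\mu}|/\err_n(v_l)>(1-\eta)\,\Pi_{n,p}$, for some nonzero vectors $v_0,\dots,v_m$ that do not depend on $n$.
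\end{itemize}
\end{theorem}

\begin{proof}
We start with (b). For a sample size $n$, put $\lambda=(1/p-1/2)\log n$ and
\[
a=\frac{n^{1/p}}{\log^2n},\qquad k=\frac{(1-\eta)m\lambda}\eps,\qquad k'=\frac{(1-\eta/2)m\lambda}\eps,\qquad\Delta=e^{-(1-\eta/4)\lambda}.
\]
For fixed $\zeta$, the bound in Lemma~\ref{lm:cone} tends to $0$ as $n\to\infty$. So do $\Pr[H\ne0]$ and $\E|H|^p$, uniformly over $W$ with columns in the unit ball.

\textit{Construction.} The distribution will be that of a sum $X=\sum_{i\ge0}H_i$ of independent terms. Let $H_0$ be uniform on $\B$, $W_0=0$ and $n_0=2$. At stage $i\ge1$, let $G=\sum_{l<i}H_l$, which is bounded, and let $\zeta_i=2^{-i}n_{i-1}^{-2}$. Apply Lemma~\ref{lm:cone} with the balls of radius $\zeta_i$ around the columns of $W_{i-1}$. Choose $n_i>n_{i-1}$ so large that its bound is at most $2^{-i}$ and
\[
|G|\le\log n_i,\qquad\Pr[H\ne0]\le\zeta_i,\qquad(\E|H|^p)^{1/p}\le\zeta_i.
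\]
Fix a value $W_i$ for which the cone event has probability at most $2^{-i}$, and let $H_i$ be its spike.

The series for $X$ converges in $L^p$, and $X$ has a density because $H_0$ does. The matrices $W_i$ converge to some $W$, and the columns of $W-W_i$ have length at most $n_i^{-2}$. Define
\[
v_0=(\mathbf 1,0),\qquad v_l=(-W^\top\mathbf e_l,\mathbf e_l)\quad(1\le l\le m).
\]

\textit{Analysis.} Take $n=n_i$, let $G$ be as in stage $i$, and put $y=\tilde\mu-\mu_G$. The tail $\sum_{l>i}H_l$ has expected length at most $n^{-2}$, and it vanishes on all $n$ records with probability at least $1-1/n$. Thus $y\in\mathcal C(W_i,\Delta)$ has probability $o(1)$ as $i\to\infty$. It suffices to show that this event occurs whenever the inequality in (b) fails.

In direction $v_0$ we have $\ip{v_0}{\mu-\mu_G}=(1+o(1))ark/n$, and
\[
\err_n(v_0)\le\frac an\,\E|\mathrm{Bin}(n,rk/n)-rk|+O\Big(\frac{\log n}{\sqrt n}\Big)=(1+o(1))\frac an\sqrt{\frac{2rk}\pi}.
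\]
Also $(1-\eta)\Pi_{n,p}=\sqrt{(1-\eta)\pi rk/2}$. If (b) fails, the error in direction $v_0$ is therefore at most $(\sqrt{1-\eta}+o(1))ark/n$. For large $i$ this implies $|y'|_\infty\ge\eta ak/(3n)$.

For $l\ge1$ we have $|\ip{v_l}{H_i}|\le a/n^2\le1/n$. Hence $\ip{v_l}{\mu-\mu_G}=O(1/n)$ and $\err_n(v_l)=O(\log n/\sqrt n)$. If (b) fails, it follows that $|y''-Wy'|=O(\log^2n/\sqrt n)$. Combining the two estimates, for large $i$,
\[
\frac{|y''-W_iy'|}{|y'|_\infty}\le O(e^{-\lambda}\log^4n)+rn^{-2}\le\Delta.
\]
This proves (b).

For (a), fix $u$ with $\|u\|=1$. Let the spike equal $au$ with probability $k/n$, and $0$ otherwise. Take $k=(1-\eta)\log\log n/\eps$ and $k'=(1-\eta/2)\log\log n/\eps$. Draw $a$ from $[\sqrt n\log^2n,\ n^{1/p}/\log^2n]$ so that $\log a$ is uniform. In place of the cone event, use
\begin{equation}
\label{eq:shell}
\eta ak/(3n)\le\|y\|\le2ak/n.
\end{equation}
Once the spiked records are deleted, the output is independent of $a$, and~\eqref{eq:shell} has probability $O(1/\log n)$. By~\eqref{eq:group}, its probability on the full sample is at most $o(1)+O(e^{\eps k'}/\log n)=o(1)$.

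Repeat the construction above, fixing a suitable value of $a$ at each stage. At $n=n_i$,
\[
\|\mu-\mu_G\|=(1+o(1))\frac{ak}n,\qquad\E\|\mu(D)-\mu\|\le(1+o(1))\frac an\sqrt{\frac{2k}\pi}.
\]
If (a) fails, then $\|\tilde\mu-\mu\|\le(\sqrt{1-\eta}+o(1))ak/n$, which implies~\eqref{eq:shell} for large $i$.
\end{proof}

Theorem~\ref{th:lower} also shows that the coefficient $g$ in Theorem~\ref{th:sum}(b) is optimal, since a smaller one would carry over to Theorem~\ref{th:upper}(b).

\section{Distributions with Finite Covariance}
\label{sec:finite}

Suppose that $\cP$ is fixed and has finite covariance, and apply Corollary~\ref{cor:sum} to the records $X_i/\sqrt n$. Then $M=O_P(1)$, so $\tilde s/\sqrt n$ has error $O_P(n^{-1/2})$. By Lemma~\ref{lm:top}(i), this is within a factor $O_P(1)$ of the sample mean in every direction. The next theorem is non-asymptotic and shows how the error must depend on the dimension and the condition number.

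\begin{theorem}
\label{th:minimax}
There are universal constants $c,C>0$ with the following property. Let $d\ge2$, $\eps\le1$, $R\ge Cd^3$ and $n\ge Cd^2\log R/\eps$. Put $\alpha_*=d\sqrt{\log R/(\eps n)}$, and let $\mathcal F$ be the class of distributions with $|\mu|\le R$ and covariance $I\preceq\Sigma\preceq R^2I$.
\begin{itemize}
\item[(a)] Some $\eps$-DP estimator has $\Pr[\|\tilde\mu-\mu\|_\Sigma\le C\alpha_*]\ge2/3$ for every $\cP\in\mathcal F$.
\item[(b)] Every $\eps$-DP estimator has $\Pr[\|\tilde\mu-\mu\|_\Sigma\le c\alpha_*]\le1/3$ for some $\cP\in\mathcal F$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\hat X=(X,1)\in\R^{d+1}$ and $\Gamma=\E[\hat X\hat X^\top]$. For $w=(v,t)$,
\[
w^\top\Gamma w=v^\top\Sigma v+(t+\ip v\mu)^2,
\]
which implies $(3R^2)^{-1}I\preceq\Gamma\preceq3R^2I$. Apply Corollary~\ref{cor:sum} to the records $R\hat X_i/\sqrt n$ and divide the result by $R\sqrt n$. This gives
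\[
(\tilde u,\tilde t)=\frac1n\sum_i\hat X_i-\frac1n\sum_{i\text{ dropped}}\hat X_i+\frac\xi{R\sqrt n}.
\]
We bound its distance from $(\mu,1)$ in $\|\cdot\|_\Gamma$. By Markov's inequality, each of the four estimates below holds with probability at least $0.95$.

First, the sampling error is $O(\sqrt{d/n})$. Second, $\E M=I+R^2\Gamma\preceq4R^2\Gamma$, so the noise contributes $O(\sqrt{d/(\eps n)})$. Third, $\E\log\det M\le\log\det\E M=O(d\log R)$, so at most $K=O(d^2\log R/\eps)$ records are dropped.

Fourth, let $Z_i=\Gamma^{-1/2}\hat X_i$, so that $\E[Z_iZ_i^\top]=I$, and let $h=\sqrt{n/K}$. Any sum of at most $K$ of the $Z_i$ has length at most
\[
Kh+\sup_{|w|=1}\sum_i\big(|\ip w{Z_i}|-h\big)_+.
\]
Each summand has mean at most $1/h$. By symmetrization and contraction~\cite{LT91}, the supremum has expectation at most $n/h+O(\sqrt{nd})$. The dropped records thus contribute $O(\sqrt{(K+d)/n})$.

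Altogether, $\|(\tilde u,\tilde t)-(\mu,1)\|_\Gamma\le\alpha$ for some $\alpha=O(\alpha_*)$, and $\alpha\le1/2$ if $C$ is large. Testing against $w=(0,1)$ gives $\tilde t\ge1/2$. Testing against $w=(v,-\ip v\mu)$ gives $|\ip v{\tilde u-\tilde t\mu}|\le\alpha\sqrt{v^\top\Sigma v}$ for all $v$. Hence $\tilde\mu=\tilde u/\tilde t$ satisfies $\|\tilde\mu-\mu\|_\Sigma\le2\alpha$.

(b) Use Lemma~\ref{lm:cone} with $G\sim\mathcal N(0,I)$, with each $w_j$ uniform in the unit ball, and with
\[
k'=\frac{m\log R}{4\eps},\qquad k=\frac{k'}6,\qquad s=\frac R{\sqrt{2d}},\qquad a=s\sqrt{n/k}.
\]
Then $\E[HH^\top]\preceq s^2(1+r)I\preceq(R^2/2)I$, so $G+H$ belongs to $\mathcal F$ for every $W$. Write $y=\tilde\mu$, and suppose that $\|y-\mu\|_\Sigma\le\alpha:=\frac14\sqrt{rk/n}$. Note that $\alpha=\Theta(\alpha_*)$.

For $v_0=(\mathbf 1,0)$ we have $\ip{v_0}\mu=rs\sqrt{k/n}$ and $v_0^\top\Sigma v_0\le r+rs^2\le4rs^2$. Therefore $|y'|_\infty\ge\frac s2\sqrt{k/n}$. For a unit vector $t\in\R^m$, the vector $v=(-W^\top t,t)$ is orthogonal to all spikes. Thus $\ip v\mu=0$ and $v^\top\Sigma v=|v|^2\le d$, which gives $|y''-Wy'|\le\alpha\sqrt d$.

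It follows that $y\in\mathcal C(W,\Delta)$ for $\Delta=\sqrt{rd}/(2s)\le d^{3/2}/R\le R^{-1/2}$. By Lemma~\ref{lm:cone} and a Chernoff bound, this has probability at most $r(2^{-k'}+R^{-m/4})$, which is at most $1/3$ if $C$ is large. The same bound then holds for some fixed $W$.
\end{proof}

\end{document}
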